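# Cube-root Sampling: Near-optimal Variance Reduction on the $L_1$-Ball, with or without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

SVRG++ with non-uniform sampling queries the components of a convex finite sum in proportion to their smoothness constants, and its main applications have an $L_1$-penalty. We determine how often each component needs to be queried in such problems. Suppose that the $n$ components have known Euclidean smoothness constants $L_i$ and that the solution is sought in an $L_1$-ball of known radius $R$. We give a randomized algorithm that reaches expected error $\varepsilon$ with $\tilde O\big(n+\sum_i (L_iR^2/(n\varepsilon))^{1/3}\big)$ evaluations of a component and its gradient, in expectation. Accelerated variance reduction has exponent $1/2$ in place of $1/3$. For non-smooth components whose known Lipschitz constants have average $\bar M$, the same algorithm needs $\tilde O(n+\bar MR/\varepsilon)$ evaluations. In sufficiently high dimension, both bounds are optimal up to logarithmic factors among all randomized black-box algorithms, for every list of constants. The results concern sample complexity: the algorithm also solves polynomially many linear programs.

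## 1 Introduction

We study the minimization of

$$F(x)=\frac1n\sum_{i=1}^n f_i(x)+\Psi(x) \tag{1}$$

over a compact convex set $K\subset\mathbb R^d$. The convex components $f_i:\mathbb R^d\to\mathbb R$ are accessed through queries, while $K$ and the convex penalty $\Psi$ are known. Our main case is $\Psi(x)=\sigma\|x\|_1$ and $K=\{x:\|x\|_1\le R\}$. For nonnegative losses and $\sigma>0$, the ball of radius $R=F(0)/\sigma$ contains every unconstrained minimizer. With features $v_i$ and labels $b_i$, this covers

- Lasso: $f_i(x)=\frac12(\langle v_i,x\rangle-b_i)^2$,
- $L_1$-penalized logistic regression: $f_i(x)=\log(1+\exp(-b_i\langle v_i,x\rangle))$,
- $L_1$-penalized support vector machines: $f_i(x)=\max\{0,1-b_i\langle v_i,x\rangle\}$,
- $L_1$-penalized least absolute deviations: $f_i(x)=|\langle v_i,x\rangle-b_i|$.

Let $x^*$ minimize $F$ over $K$ and put $F^*=F(x^*)$. We want $\hat x\in K$ with $\mathbb E F(\hat x)-F^*\le\varepsilon$. A query $(i,x)$ returns $f_i(x)$ and a subgradient $\nabla f_i(x)$, and the sample complexity is the expected number of queries. Throughout, $\|\cdot\|$ is the Euclidean norm and $\tilde O$ hides logarithmic factors.

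Variance reduced methods such as SVRG (Johnson and Zhang, 2013; Xiao and Zhang, 2014), SAGA (Defazio et al., 2014) and SVRG++ (Allen-Zhu and Yuan, 2016) correct a stored gradient by a sampled difference. Kern and György (2016) ran SVRG++ with probabilities proportional to the smoothness constants $L_i$. This gives $\tilde O(n+\bar LR^2/\varepsilon)$ queries, where $\bar L$ is the average constant. Acceleration lowers the second term to $\sqrt{n\bar LR^2/\varepsilon}$ (Allen-Zhu, 2017), and Wang and Zhang (2022) improved it further by sampling according to $\sqrt{L_i}$. Matching lower bounds are known in Euclidean geometry (Woodworth and Srebro, 2016; Wang and Zhang, 2022). None of these guarantees benefits from the $L_1$-ball being much smaller than the Euclidean one.

For a single function, the value of this extra structure was an open problem (Guzmán, 2015) until recently. After $T$ queries, the error on the $L_1$-ball is $\tilde O(1/T)$ for Lipschitz functions (Bullins et al., 2026; Martínez-Rubio and Guzmán, 2026) and $\tilde O(1/T^3)$ for smooth ones (Martínez-Rubio et al., 2026; see also Loginov et al., 2026). Applied to (1), these methods spend $n$ queries on every step. Replacing their gradients by independent unbiased estimates does not work in general, since such an oracle limits the rate to $T^{-1/2}$ even in one dimension.

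In this paper we obtain both gains at once, and show that in high dimension nothing more is available. Up to logarithmic factors, *each component needs only as many queries as it would take to minimize $f_i/n$ alone to accuracy $\varepsilon$*. The errors of the $n$ components do not add up. For smooth components this means query frequencies that grow like $L_i^{1/3}$. For non-smooth components it means that the complexity bound of Kern and György (2016), one that is linear in $1/\varepsilon$ and additive in $n$, holds with no smoothness at all. The latter is impossible on the Euclidean ball: for $M$-Lipschitz components and $\varepsilon=MR/n$, one needs $\Omega(n^{3/2})$ queries there (Woodworth and Srebro, 2016), while $\tilde O(n)$ suffice here.

## 2 Steiner points with non-uniform sampling (Steiner-NUS)

We assume that constants $L_i,M_i\ge0$ are known such that

$$\|\nabla f_i(x)-\nabla f_i(y)\|\le L_i\|x-y\|+M_i\qquad\text{for all }x,y. \tag{2}$$

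A smooth component has $M_i=0$. For a Lipschitz component, take $L_i=0$ and let $M_i$ be twice its Lipschitz constant. Write $\bar M=\frac1n\sum_iM_i$.

The set $K$ may be arbitrary. It enters only through a known bound $w>0$ on its Gaussian width,

$$w\ge\mathbb E\max_{x\in K}\langle\xi,x\rangle,\qquad \xi\sim\mathcal N(0,I).$$

For the $L_1$-ball we can take $w=R\sqrt{2\ln(2d)}$. Restricting the maximum to two points shows that the diameter $D$ of $K$ is at most $\sqrt{2\pi}\,w\le3w$.

We also assume that $\Psi$ is $G_\Psi$-Lipschitz on $K$, and we fix $G\ge G_\Psi+\frac1n\sum_i\sup_{K}\|\nabla f_i\|$. By (2), one pass over the data provides such a $G$, and it affects the sample complexity only through logarithms. Since $F(x)-F^*\le3Gw$ on $K$, we may suppose $\varepsilon<3Gw$.

For a continuous $S:K\to\mathbb R$, define

$$\varphi_S(\xi)=\min_{x\in K}\{S(x)-\langle\xi,x\rangle\},\qquad \Phi(S)=\mathbb E\varphi_S(\xi).$$

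The function $\varphi_S$ is concave and Lipschitz. For almost every $\xi$ the minimizer $Z_S(\xi)$ is therefore unique and equals $-\nabla\varphi_S(\xi)$. Gaussian integration by parts gives

$$s(S):=\mathbb EZ_S(\xi)=-\mathbb E[\xi\,\varphi_S(\xi)]. \tag{3}$$

This is the mean of the perturbed leader (Kalai and Vempala, 2005), a Gaussian version of the functional Steiner point of Sellke (2020). Steiner points were used to chase nested convex bodies by Bubeck et al. (2020), and for optimization on the $L_1$-ball by Martínez-Rubio and Guzmán (2026).

Our algorithm follows $s(S)$, where $S$ accumulates SAGA-type estimates $e_t$ of a lower model of $F$. The new step is to accumulate $e_t+c|e_t|$ in place of $e_t$. The extra term pays for the length of the path of the iterates, and this removes the variance term from the analysis. The extra term is affordable at $x^*$ because the stored tangent of each component is maintained by reservoir sampling (Vitter, 1985).

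The path length also drives a clock. Component $i$ starts a new *round* whenever the clock passes a multiple of $1/T_i$. It is queried at its own interpolated point, as in the accelerated methods of Zhou et al. (2019) and Wang and Zhang (2022).

Let $N\ge8$ be the smallest integer for which the parameters

$$\lambda=\ln N,\qquad c=\frac1{4\lambda},\qquad\gamma=\frac1{16\lambda^{3/2}}$$

satisfy $N\gamma\ge(60Gw/\varepsilon)^2$. Then $\lambda=O(\log(2+Gw/\varepsilon))$, $c\le1/8$ and $\gamma\le1/45$.

---

**Algorithm 1** Steiner-NUS

Choose any $\tilde x\in K$ and set $\Delta\leftarrow3Gw$. While $\Delta>\varepsilon$, run the following epoch. Then return $\tilde x$.

1. Set $V\leftarrow F(\tilde x)$, $\eta\leftarrow 6w/(N\Delta)$ and $S_0\equiv0$. For every $i$, set $a_{i,0}\equiv0$ and
$$T_i\leftarrow1+\Big(\frac{48L_iw^2}{\gamma^2n\Delta}\Big)^{1/3}+\frac{24M_iw}{\gamma n\Delta},\qquad m_i\leftarrow\lceil N/T_i\rceil .$$
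2. For $t=1,\dots,N$:
   - Let $z_t$ be the average of $Z_{S_{t-1}}(\xi)$ over $N^2$ fresh draws of $\xi$.
   - Set the clock to $\tau_t\leftarrow\frac{t-1}N+\frac\gamma w\sum_{u=2}^t\|z_u-z_{u-1}\|$.
   - For every $i$, let $k=k_{i,t}$ be the number of $u\le t$ with $\lfloor T_i\tau_u\rfloor=\lfloor T_i\tau_t\rfloor$, and define
$$y_{i,t}=\frac{N\tilde x+\sum_{u\le t-k}z_u+m_iz_t}{N+t-k+m_i},\qquad \ell_{i,t}(x)=f_i(y_{i,t})+\langle\nabla f_i(y_{i,t}),x-y_{i,t}\rangle .$$
   - Independently for every $i$, with probability $1/k$ query $(i,y_{i,t})$ and set $\hat\ell_{i,t}\leftarrow k\ell_{i,t}-(k-1)a_{i,t-1}$ and $a_{i,t}\leftarrow\ell_{i,t}$. Otherwise set both $\hat\ell_{i,t}$ and $a_{i,t}$ to $a_{i,t-1}$.
   - Set $e_t\leftarrow\eta\big(\frac1n\sum_i\hat\ell_{i,t}+\Psi-V\big)$ and $S_t\leftarrow S_{t-1}+e_t+c|e_t|$.
3. Set $\tilde x\leftarrow\frac12\tilde x+\frac1{2N}\sum_{t=1}^N z_t$ and $\Delta\leftarrow\frac34\Delta$.

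---

Each $S_t$ is a known convex function, so computing $z_t$ requires no queries. In the $L_1$ case, each $Z_{S_t}(\xi)$ solves a linear program with $O(d+N)$ variables and constraints.

**Theorem 1.** *Let the $f_i$ be convex and satisfy (2), let $K$ have Gaussian width at most $w$, and let $\Psi$ be convex and Lipschitz on $K$. The output $\hat x$ of Algorithm 1 satisfies $\mathbb EF(\hat x)-F^*\le\varepsilon$. For every $i$, the expected number of queries to $f_i$ is*

$$O\left(\lambda^2+\lambda^2\Big(\frac{L_iw^2}{n\varepsilon}\Big)^{1/3}+\lambda^{5/2}\,\frac{M_iw}{n\varepsilon}\right),\qquad \lambda=O\big(\log(2+Gw/\varepsilon)\big).$$

On the $L_1$-ball, component $i$ is thus queried $\tilde O(q_i)$ times, where

$$q_i=1+\Big(\frac{L_iR^2}{n\varepsilon}\Big)^{1/3}+\frac{M_iR}{n\varepsilon}. \tag{4}$$

For equal smoothness constants $L$ and $M_i=0$, the total is $\tilde O(n+n^{2/3}(LR^2/\varepsilon)^{1/3})$. Table 1 compares the result with earlier worst-case guarantees. The Euclidean methods in the table depend only on $\|x^*\|\le R$, so they may still be preferable when $\|x^*\|$ is much smaller than $\|x^*\|_1$.

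| Components | Method | Queries, up to logarithms | Example |
|---|---|---|---|
| smooth | Kern and György (2016) | $n+\bar LR^2/\varepsilon$ | $n^3$ |
| smooth | Allen-Zhu (2017) | $n+(n\bar LR^2/\varepsilon)^{1/2}$ | $n^2$ |
| smooth | Wang and Zhang (2022), after regularization | $n+\sum_i(L_iR^2/(n\varepsilon))^{1/2}$ | $n^{3/2}$ |
| smooth | Martínez-Rubio et al. (2026) | $n+n(\bar LR^2/\varepsilon)^{1/3}$ | $n^2$ |
| smooth | **Theorem 1** | $n+\sum_i(L_iR^2/(n\varepsilon))^{1/3}$ | $n$ |
| Lipschitz | SGD with importance sampling (Zhao and Zhang, 2015) | $n+(\bar MR/\varepsilon)^2$ | $n^2$ |
| Lipschitz | Bullins et al. (2026) | $n+n\bar MR/\varepsilon$ | $n^2$ |
| Lipschitz | **Theorem 1** | $n+\bar MR/\varepsilon$ | $n$ |

Table 1: Sample complexity on the $L_1$-ball. The smooth example has $L_iR^2/(n\varepsilon)=(n/i)^3$. The Lipschitz example has $\bar MR/\varepsilon=n$.

### 2.1 Proof of Theorem 1

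Put $h(u)=u+c|u|$. This function is increasing, subadditive and positively homogeneous. The first lemma shows what the term $c|e_t|$ gains.

**Lemma 1.** *Let $S$ be continuous on $K$, let $e$ be convex and $\Gamma$-Lipschitz on $K$, and put $S'=S+h(e)$. Then $s=s(S)$ and $s'=s(S')$ satisfy*

$$e(s)+\gamma\|s'-s\|\le\Phi(S')-\Phi(S)+D(\Gamma-\gamma)_++D\Gamma/N .$$

*Proof.* Let $\delta=\varphi_{S'}-\varphi_S$. Evaluating the objective of $\varphi_S$ at $Z_{S'}$ gives $h(e(Z_{S'}))\le\delta$. Checking both signs shows that $h^{-1}(u)\le u-\frac c{1+c}|u|$. By Jensen's inequality,

$$e(s')\le\Phi(S')-\Phi(S)-\frac c{1+c}\,\mathbb E|\delta|. \tag{5}$$

Next we bound the movement. With $\delta_0=\min_Kh(e)$, we have $0\le\delta-\delta_0\le(1+c)\Gamma D$. Take a unit vector $v$, and put $\zeta=\langle v,\xi\rangle$ and $A=\{|\zeta|>\sqrt{2\lambda}\}$. Then $\mathbb E[\zeta\mathbf 1_A]=0$ and $\mathbb E[|\zeta|\mathbf 1_A]=\sqrt{2/\pi}/N$. By (3),

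$$\langle v,s-s'\rangle=\mathbb E[\zeta\delta\mathbf 1_{A^c}]+\mathbb E[\zeta(\delta-\delta_0)\mathbf 1_A]\le\sqrt{2\lambda}\,\mathbb E|\delta|+\Gamma D/N .$$

Since $2\gamma\sqrt{2\lambda}\le c/(1+c)$ and $2\gamma\le1$, combining this with (5) yields

$$e(s')+2\gamma\|s'-s\|\le\Phi(S')-\Phi(S)+D\Gamma/N.$$

Finally, $e(s)\le e(s')+\gamma\|s'-s\|+D(\Gamma-\gamma)_+$. ∎

For the next three lemmas, fix an epoch and condition on its starting point $\tilde x$. Put $\beta=N\eta=6w/\Delta$. Let $\mathcal F_t$ contain all randomness up to and including the draw of $z_t$. The tangent $\ell_{i,t}$ is $\mathcal F_t$-measurable whether or not it is queried, and $\mathbb E[\hat\ell_{i,t}\mid\mathcal F_t]=\ell_{i,t}$.

A round of component $i$ is a maximal run of steps on which $\lfloor T_i\tau_t\rfloor$ is constant. Two steps $u<t$ in the same round have $\tau_t-\tau_u<1/T_i$. Hence

$$t-u<N/T_i,\qquad\|z_t-z_u\|\le w/(\gamma T_i). \tag{6}$$

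In particular, a round has at most $m_i$ steps. Its first step has $k_{i,t}=1$ and is always queried.

The second lemma shows that the term $c|e_t|$ is affordable at $x^*$.

**Lemma 2.** $\mathbb ES_N(x^*)\le-(1-c)\beta(V-F^*)$.

*Proof.* Fix $i$ and drop it from the notation. Define

$$d_t=f(x^*)-\ell_t(x^*),\qquad r_t=f(x^*)-a_t(x^*),\qquad \nu_t=\hat\ell_t(x^*)-f(x^*)$$

for $t\ge1$, and put $r_0=0$. By convexity, $d_t,r_t\ge0$. If step $t$ is queried, then $\nu_t=(k_t-1)r_{t-1}-k_td_t$. Otherwise $\nu_t=-r_{t-1}$. Since $h(u)=(1-c)u+2cu_+$,

$$\mathbb E[h(\nu_t)\mid\mathcal F_t]\le-(1-c)d_t+2c\,\frac{k_t-1}{k_t}\,r_{t-1}. \tag{7}$$

Let $H(k)=\sum_{j=k+1}^N1/j\le\lambda$, $U_t=k_tH(k_t)r_t$ and $U_0=0$. The sampling rule gives $\mathbb E[k_tr_t\mid\mathcal F_t]=d_t+(k_t-1)r_{t-1}$. If $k_t\ge2$, then $k_{t-1}=k_t-1$ and $H(k_t)=H(k_{t-1})-1/k_t$. Therefore

$$\mathbb E[U_t\mid\mathcal F_t]\le\lambda d_t+U_{t-1}-\frac{k_t-1}{k_t}\,r_{t-1}.$$

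This also holds when $k_t=1$, because $U_{t-1}\ge0$. Summing over $t$ and using $U_N\ge0$, we get

$$\mathbb E\sum_t\frac{k_t-1}{k_t}\,r_{t-1}\le\lambda\,\mathbb E\sum_td_t .$$

As $2c\lambda=\frac12\le1-c$, inequality (7) gives $\mathbb E\sum_th(\nu_t)\le0$.

Now restore the index $i$. We have $e_t(x^*)=\frac\eta n\sum_i\nu_{i,t}-\eta(V-F^*)$ and $V\ge F^*$. Hence

$$h(e_t(x^*))\le\frac\eta n\sum_ih(\nu_{i,t})-(1-c)\eta(V-F^*).$$

Summing over $t$ and taking expectations proves the claim. ∎

The choice of $T_i$ keeps every sampled correction below the threshold $\gamma$ of Lemma 1.

**Lemma 3.** *Let $\mu=3\eta G$. Then $\mu\le\gamma$ and $N\mu^2/\gamma\le0.09$. Moreover, $e_t$ has a Lipschitz constant $\Gamma_t$ on $K$ with*

$$\mathbb E[\Gamma_t\mid\mathcal F_t]\le\mu,\qquad \mathbb E[(\Gamma_t-\gamma)_+\mid\mathcal F_t]\le\mu^2/\gamma .$$

*Proof.* From $\varepsilon<\Delta\le3Gw$ we get $\beta G\ge2$ and $N\gamma\ge(10\beta G)^2$. Since $\mu=3\beta G/N$, the first two claims follow.

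Put $Y_0=\eta G$. If $k_{i,t}\ge2$ and $f_i$ is queried at step $t$, put $Y_i=\frac\eta nk_{i,t}\|\nabla\ell_{i,t}-\nabla a_{i,t-1}\|$. Otherwise put $Y_i=0$. All query points lie in $K$, so $\Gamma_t=\sum_{i=0}^nY_i$ is a Lipschitz constant of $e_t$, and $\mathbb E[\Gamma_t\mid\mathcal F_t]\le\eta G+2\eta G=\mu$.

Suppose $k_{i,t}\ge2$. Then $N/T_i>1$ by (6), so $k_{i,t}\le m_i\le2N/T_i$. Also $a_{i,t-1}=\ell_{i,u}$ for a step $u$ in the same round, and

$$\|y_{i,t}-y_{i,u}\|\le\frac{m_i}N\|z_t-z_u\|\le\frac{2w}{\gamma T_i^2}.$$

By (2) and the definition of $T_i$,

$$Y_i\le\frac{2\beta}{nT_i}\Big(\frac{2L_iw}{\gamma T_i^2}+M_i\Big)=\frac{24L_iw^2}{\gamma n\Delta T_i^3}+\frac{12M_iw}{n\Delta T_i}\le\gamma .$$

Thus $Y_0,\dots,Y_n$ all lie in $[0,\gamma]$. When $\Gamma_t>\gamma$, it follows that

$$\gamma(\Gamma_t-\gamma)\le\Gamma_t^2-\gamma\Gamma_t\le\Gamma_t^2-\sum_iY_i^2=\sum_{i\ne j}Y_iY_j .$$

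The $Y_i$ are independent given $\mathcal F_t$, so the last sum has conditional expectation at most $\mu^2$. ∎

The last lemma relates the losses $e_t(z_t)$ to the point $\tilde x^+$ produced by the epoch.

**Lemma 4.** $\mathbb E\sum_te_t(z_t)\ge2\beta\,(\mathbb EF(\tilde x^+)-V)$.

*Proof.* Put $\bar x_t=(N\tilde x+\sum_{u\le t}z_u)/(N+t)$, so that $\bar x_0=\tilde x$ and $\bar x_N=\tilde x^+$. Consider a round of component $i$ with steps $p+1,\dots,p+j$, where $j\le m=m_i$. In this round,

$$(N+p+m)\,y_{i,t}=(N+p)\bar x_p+mz_t .$$

Since $\ell_{i,t}$ is affine, lies below $f_i$ and touches it at $y_{i,t}$,

$$(N+p+m)f_i(y_{i,t})\le(N+p)f_i(\bar x_p)+m\,\ell_{i,t}(z_t). \tag{8}$$

With sums taken over the round, we also have

$$(N+p+j)\,\bar x_{p+j}=\Big(1-\frac jm\Big)(N+p)\,\bar x_p+\frac{N+p+m}m\sum_ty_{i,t}.$$

The coefficients on the right are nonnegative and add up to $N+p+j$. Convexity and (8) give

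$$(N+p+j)f_i(\bar x_{p+j})\le(N+p)f_i(\bar x_p)+\sum_t\ell_{i,t}(z_t).$$

Telescoping over the rounds yields $2Nf_i(\tilde x^+)\le Nf_i(\tilde x)+\sum_{t=1}^N\ell_{i,t}(z_t)$. By Jensen's inequality, $2N\Psi(\tilde x^+)\le N\Psi(\tilde x)+\sum_t\Psi(z_t)$. Average the first bound over $i$, add the second, and use $\mathbb E\hat\ell_{i,t}(z_t)=\mathbb E\ell_{i,t}(z_t)$. ∎

*Proof of Theorem 1.* Consider one epoch. Put $s_t=s(S_{t-1})$, and let $P=\sum_{t=2}^N\|z_t-z_{t-1}\|$ be the path length. Averaging $N^2$ independent points of $K$ gives $\mathbb E\|z_t-s_t\|\le D/N$. With Lemma 3, this implies

$$\mathbb E\sum_te_t(z_t)\le\mathbb E\sum_te_t(s_t)+\mu D,\qquad \mathbb EP\le\mathbb E\sum_{t=1}^N\|s_{t+1}-s_t\|+2D .$$

Sum Lemma 1 over $t$, and use $\Phi(S_0)\ge-w$, $\Phi(S_N)\le S_N(x^*)$ and Lemma 3. We obtain

$$\mathbb E\sum_te_t(z_t)+\gamma\,\mathbb EP\le\mathbb ES_N(x^*)+w+D\Big(\frac{N\mu^2}\gamma+2\mu+2\gamma\Big)\le\mathbb ES_N(x^*)+2w .$$

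Lemmas 2 and 4 turn this into

$$2\beta\,(\mathbb EF(\tilde x^+)-F^*)+\gamma\,\mathbb EP\le(1+c)\beta(V-F^*)+2w. \tag{9}$$

Suppose that $\mathbb EF(\tilde x)-F^*\le\Delta$, as is true in the first epoch. After averaging over $\tilde x$, the right side of (9) is at most $\frac98\cdot6w+2w\le9w$. Both terms on the left are nonnegative, so

$$\mathbb EF(\tilde x^+)-F^*\le\tfrac34\Delta,\qquad\mathbb E\tau_N\le1+\tfrac\gamma w\mathbb EP\le10 .$$

Induction over the epochs proves the error bound.

Component $i$ has at most $1+T_i\tau_N$ rounds in an epoch, and its query probabilities within a round add up to at most $1+\lambda$. Including the computation of $V$, it is queried at most $1+(1+\lambda)(1+10T_i)$ times per epoch in expectation. There are $O(\lambda)$ epochs, and $\Delta$ decreases geometrically while exceeding $\varepsilon$. Summing over the epochs, with $\gamma^{-1}=16\lambda^{3/2}$, gives the stated bound. ∎

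## 3 Lower bounds

We now show that the numbers $q_i$ in (4) are necessary. An algorithm may be randomized, know all the constants, choose indices adaptively and query anywhere in $\mathbb R^d$. Its output must lie in $K$.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that the following holds. Fix $n\ge1$, constants $L_i,M_i\ge0$, $R,\varepsilon>0$, $\sigma\ge0$, and a dimension $d\ge10^4(\sum_iq_i)^8$. Let $K=\{x:\|x\|_1\le R\}$ and $\Psi=\sigma\|\cdot\|_1$. Suppose an algorithm has expected error at most $\varepsilon$ on every instance with convex components satisfying (2). Then:*

*(i) On some instance, its expected number of queries is at least*

$$c_0\left(n+\frac1{1+\ln n}\sum_{i=1}^n\Big(\frac{L_iR^2}{n\varepsilon}\Big)^{1/3}+\frac{\bar MR}\varepsilon\right).$$

*(ii) For every $i$, there is an instance on which its expected number of queries to $f_i$ is at least $c_0q_i$.*

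The hard instances have $G\le16\varepsilon/R+3\bar LR+\bar M+2\sigma\sqrt d$. Theorems 1 and 2 therefore match up to logarithms of the problem parameters, both in total and for each component.

Part (ii) also limits fixed sampling rules. A method that draws $Q$ indices independently from a distribution $\boldsymbol p$ needs $Q\ge c_0\max_iq_i/p_i$, whatever it does with the answers. This bound is smallest when $p_i\propto q_i$.

In the smooth example of Table 1, uniform sampling thus needs $\Omega(n^2)$ queries. Sampling proportionally to $L_i$ needs $\Omega(n^{5/3})$ queries, and sampling proportionally to $\sqrt{L_i}$ needs $\Omega(n^{4/3})$, even after mixing in the uniform distribution. To see this, take $i\approx n^{1/3}$ and $i\approx n^{2/3}$, respectively. Algorithm 1 needs $\tilde O(n)$.

### 3.1 Proof of Theorem 2

Part (ii) follows from part (i) with one component. Given a function $g$ with constants $L_i/n$ and $M_i/n$, set $f_i=ng$ and let all other components vanish.

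For part (i), call a number $Q>0$ *hard* if there is a random instance, with $\sigma=0$ and a coordinatewise nonnegative point $x^\circ\in K$, on which every deterministic algorithm making at most $Q$ queries has

$$\Pr\big(F(\hat x)-F(x^\circ)\ge8\varepsilon\big)\ge\tfrac12 .$$

Such an instance extends to any $\sigma\ge0$ by subtracting the known function $\sigma\sum_kx_k$ from every component. Together with the penalty, this adds to $F$ a nonnegative function that vanishes at $x^\circ$.

If $Q$ is hard, the algorithm must make more than $Q/4$ queries in expectation on some instance. Otherwise stop it when it is about to exceed $Q$ queries. By Markov's inequality, it would then fail with probability at most $\frac14+\frac18<\frac12$. It therefore suffices to find a hard $Q$ of the order of each of the three terms.

**The term $n$.** Choose $o\in\{1,\dots,n\}$ and $j\in\{1,\dots,d\}$ uniformly and independently. Set $f_o(x)=-16n\varepsilon x_j/R$, let the other components vanish, and let $x^\circ$ be $R$ times the $j$th unit vector.

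Consider the run in which all answers are zero. With $Q=n/4$, it queries $f_o$ with probability at most $1/4$. Its output has at most one coordinate above $R/2$. So with probability at least $1-\frac14-\frac1d\ge\frac12$, the true run is this run and $\hat x_j\le R/2$. The gap is then at least $8\varepsilon$, and $n/4$ is hard.

**The non-smooth term.** We use the classical bit-guessing argument (Nemirovski and Yudin, 1983; Braun et al., 2017). Let $J=\lfloor\bar MR/(32\varepsilon)\rfloor$. If $J<4$, the term is $O(n)$, so assume $J\ge4$. Put $\alpha=R/(2J)$. Draw the first $J$ coordinates of $x^\circ$ uniformly from $\{0,2\alpha\}$ and set the others to zero. Define

$$f_i(x)=\frac{M_i}2\max_{j\le J}|x_j-x^\circ_j| .$$

At a query $x$, order the first $J$ coordinates by decreasing $|x_j-\alpha|$, breaking ties by index. The oracle returns the subgradient of the first maximizing coordinate in this order.

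Say that $j$ *disagrees* with $x$ if $|x_j-x_j^\circ|=\alpha+|x_j-\alpha|$. Reveal the unknown coordinates of $x^\circ$ in the above order, until a newly revealed one disagrees or none is left. No later coordinate can give a larger value than one that disagrees, so the revealed coordinates determine the answer.

Each new coordinate disagrees with probability at least $1/2$, so a query reveals at most two coordinates in expectation. After $Q=J/16$ queries, at least $J/2\ge2$ coordinates remain unknown with probability at least $3/4$. Given this, one of them disagrees with $\hat x$ with probability at least $3/4$. Then $F(\hat x)-F(x^\circ)\ge\bar M\alpha/2\ge8\varepsilon$. Since $9/16\ge1/2$, the number $J/16$ is hard.

**The smooth term.** We distribute the links of Nesterov's chain function among random components, and flatten them near zero as in Woodworth and Srebro (2016).

Order the constants so that $L_1\ge\dots\ge L_n$, and let $m$ maximize $mL_m^{1/3}$. Then $\sum_iL_i^{1/3}\le(1+\ln n)\,mL_m^{1/3}$. Put

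$$L=L_m,\qquad J=\Big\lfloor\Big(\frac{LR^2}{1280\,n\varepsilon}\Big)^{1/3}\Big\rfloor .$$

If $J=0$, the term is $O(n)$. Otherwise it suffices to show that $Q=mJ/40$ is hard.

Let $\alpha=R/J$ and $\delta=1/(16mJ^3)$. Draw distinct coordinates $\pi_1,\dots,\pi_J$ uniformly from $\{1,\dots,d\}$. Independently, draw owners $o_1,\dots,o_J$ uniformly and independently from $\{1,\dots,m\}$. Define the links and a threshold by

$$u_1(x)=\alpha-x_{\pi_1},\qquad u_j(x)=x_{\pi_{j-1}}-x_{\pi_j}\ \ (j\ge2),\qquad\rho(x)=\delta\sqrt{R^2+\|x\|^2}.$$

Set $f_i=0$ for $i>m$, and for $i\le m$ set

$$f_i(x)=\frac L{10}\Big(\sum_{j:\,o_j=i}\tfrac12\big(u_j(x)-\rho(x)\big)_+^2+J\delta\|x\|^2\Big). \tag{10}$$

*Admissibility.* The expression in parentheses has a locally Lipschitz gradient. Almost everywhere, its Hessian is

$$\sum_{j:\,o_j=i,\ u_j>\rho}\Big[\nabla(u_j-\rho)\nabla(u_j-\rho)^\top-(u_j-\rho)\nabla^2\rho\Big]+2J\delta I .$$

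We have $u_j\le2\sqrt{R^2+\|x\|^2}$ and $0\preceq\nabla^2\rho\preceq\delta I/\sqrt{R^2+\|x\|^2}$, so this matrix is positive semidefinite. Also $\sum_j\langle\nabla u_j,v\rangle^2\le4\|v\|^2$ and $\|\nabla\rho\|\le\delta$, so its norm is at most $8+2J\delta^2+2J\delta\le10$. Thus $f_i$ is convex and $L$-smooth, and $L\le L_i$ for $i\le m$.

*The gap.* Let $x^\circ$ equal $\alpha$ on $\pi_1,\dots,\pi_J$ and zero elsewhere. All links vanish at $x^\circ$, so

$$F(x^\circ)=\frac{Lm\delta R^2}{10n}=\frac{LR^2}{160nJ^3}.$$

Call coordinate $k$ *large* at $x$ if $|x_k|>\rho(x)/2$. Suppose that $\pi_J$ is not large at $\hat x\in K$. Since $\rho(\hat x)\le\sqrt2\delta R$,

$$\sum_j\big(u_j(\hat x)-\rho(\hat x)\big)\ge\alpha-(J+\tfrac12)\sqrt2\delta R\ge\alpha/2 .$$

By the Cauchy–Schwarz inequality, $F(\hat x)\ge LR^2/(80nJ^3)$. Hence $F(\hat x)-F(x^\circ)\ge8\varepsilon$.

*Hiding the links.* Run the algorithm against a simulated oracle with a counter $r$, initially zero. On a query $(i,x)$, the oracle first increases $r$ by one if $r<J$ and $i=o_{r+1}$. It then answers using only the links $j\le r$ in (10).

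Call a query point *bad* if some $\pi_j$ with $j>r$ is large at it, where $r$ is the counter before the query. Define a bad output in the same way, using the final counter. At a point that is not bad, the links $j\ge r+2$ contribute nothing to values or gradients. Link $r+1$ is included by the simulation whenever its owner is queried. So the simulated and true runs coincide if no point is bad.

At most $4/\delta^2$ coordinates are large at any point. Given the owners and the simulated history, including $\pi_1,\dots,\pi_r$, each later $\pi_j$ is uniform on the remaining coordinates. There are at most $Q+1\le2mJ$ points, so some point is bad with probability at most

$$2mJ\cdot J\cdot\frac4{\delta^2(d-J)}=\frac{2048\,m^3J^8}{d-J}\le\frac14 .$$

The last step uses $mJ\le\sum_iq_i$ and the assumption on $d$.

Once the counter has reached $j-1$, the simulated answers do not depend on $o_j$ until component $o_j$ is queried. The counter therefore advances to $j$ within the next $m/20$ queries with probability at most $1/20$. By Markov's inequality, such a quick advance happens for at least $J/2$ links with probability at most $1/10$. Outside this event, reaching $r=J$ takes more than $(J/2)(m/20)=Q$ queries.

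With probability at least $1-\frac14-\frac1{10}>\frac12$, no point is bad and the final counter is below $J$. Then $\pi_J$ is not large at the true output, and the gap is at least $8\varepsilon$. So $mJ/40$ is hard, which completes the proof. ∎

## 4 Conclusions

We determined, up to logarithmic factors, the sample complexity of high-dimensional convex finite sums on the $L_1$-ball, for all known smoothness and Lipschitz constants. Each component needs about as many queries as it would need on its own. The right frequencies grow like the cube roots of the smoothness constants, and variance reduction remains effective without smoothness. The upper bound holds on every compact convex set, in terms of its Gaussian width.

Algorithm 1 is expensive between queries, and we claim no improvement in running time. The lower bound concerns general convex components, and does not cover methods that exploit the form of a linear predictor. It remains open whether the same sample complexity is possible with iterations as cheap as those of SVRG++, and which frequencies are optimal on $L_p$-balls with $1<p<2$.
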